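# Payoff Mechanism Design without Knowledge of Growth Rates in Product-Form Task Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the task allocation games of Park and Barreiro-Gomez, in which a large population works on tasks that receive new jobs at constant growth rates. Their payoff mechanism is computed from these rates. We ask whether a single mechanism, which reads only the current amounts of remaining jobs and induces a continuous response, can minimize the long-run cost for all feasible growth rates. We call such a mechanism *universal*. We assume product-form reduction rates with concave factors, a separable convex increasing cost, and logit-type strategy revision.

We show that a universal mechanism must make the revising agents choose a proportionally fair allocation with explicit weights. Conversely, this choice drives the remaining jobs exponentially to the optimum whenever the revision rate exceeds an explicit constant that does not involve the growth rates. The rate condition cannot be removed: in a six-task sensor scheduling game with quadratic cost, no universal mechanism exists when revision is slow. We also show, for a basic class of games, that exact optimality requires both noisy revision and nonlinear payoffs.

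## I. Introduction

We study what a designer needs to know in order to coordinate a large population on a set of tasks. Jobs arrive at growth rates $w$, and the agents revise their strategies in response to payoffs computed from the vector $q$ of remaining jobs. The objective is to minimize a cost $c(q)$ in the long run. In resource collection, sensor scheduling and water distribution, $w$ is set by the environment, so a design that does not use it is desirable.

Park and Barreiro-Gomez [1] designed linear payoffs $p=Gq$ for a logit-type revision protocol. Both $G$ and the reference state of the protocol are computed from the optimal stationary point, so both depend on $w$. Their convergence result also assumes that $q$ stays bounded. The robustness analysis in [2] keeps the known optimum and the boundedness assumption. One design in this literature does not use $w$: with one strategy per task and payoff-maximizing agents, the equilibrium under $p=q$ minimizes $\max_i q_i$ [3], [4]. It does not in general minimize the quadratic cost considered in [1].

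Demand-independent optimality has been studied for road tolls [5], for scheduling with abandonment [6], and for routing to servers with workload-dependent rates [7]. Proportional fairness [8] is known to stabilize queues without knowledge of the arrival rates [9], [10]. In these queueing models the allocation responds to the queues instantly. Here it lags behind them, because agents revise at a finite rate.

We consider memoryless mechanisms $p=P(q)$ with a continuous response. The reduction rates have product form with concave factors, and the cost is separable, convex and increasing (Assumption 1). Our contributions are as follows.

- The service targeted by a universal mechanism is uniquely determined: it is proportionally fair with explicit weights (Theorem 1).
- A mechanism with this target is universal if the revision rate exceeds an explicit constant. Convergence is global and exponential, and boundedness is part of the conclusion (Theorem 2). The games simulated in [1], with quadratic cost, meet the condition.
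- In a six-task instance of the sensor scheduling example of [1], slow revision makes the only candidate oscillate, so no universal mechanism exists (Theorem 3).
- Take $m$ tasks with one strategy each, service linear in the population shares, and quadratic cost. In worst-case equilibrium cost, our mechanism is exactly optimal and every linear mechanism loses a factor of at least $m^2$. If the agents maximize payoffs exactly, the best mechanism loses a factor of exactly $m$ (Proposition 1).

Section II states the problem, Section III presents the results, and Section IV applies them to the examples of [1]. Section V concludes. The proofs are in the Appendix.

## II. Problem Description

There are $m$ tasks and $n$ strategies. We normalize the population mass to one, so the population state $x$ lies in $\mathbb X=\{x\in\mathbb R^n_+ : \sum_j x_j=1\}$. Inequalities and logarithms of vectors are taken entrywise, and $\log 0=-\infty$.

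### A. Task Allocation Games

The remaining jobs evolve by

$$\dot q_i=w_i-\mathcal F_i(q_i,x),\qquad \mathcal F_i(q_i,x)=\phi_i(q_i)\,s_i(x). \tag{1}$$

We call $s_i(x)$ the *service* given to task $i$. The following assumption holds throughout.

**Assumption 1.**

1. Each $\phi_i$ is $C^2$ on $[0,\infty)$, with $\phi_i(0)=0$, $\phi_i'>0$ and $\phi_i''\le0$.
2. Each $s_i:\mathbb X\to\mathbb R_+$ is continuous and concave, with $\bar s_i=\max_{\mathbb X}s_i>0$.
3. The cost is $c(q)=\sum_i c_i(q_i)$. Each $c_i$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, where $c_i'>0$ and $c_i''\ge0$.

The three examples of [1] have this form when their exponents satisfy $0<\beta_i\le1$.

**Example 1 (Resource collection).** Here $m=n$, $\phi_i(q_i)=R_i\tanh(\alpha_iq_i/2)$ and $s_i(x)=x_i^{\beta_i}$.

**Example 2 (Sensor scheduling).** The functions $\phi_i$ are as in Example 1, and $s_i(x)=\sum_{j\in\mathbb N_i}x_j^{\beta_i}$. The nonempty set $\mathbb N_i$ contains the strategies that serve task $i$.

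**Example 3 (Water distribution).** Here $m=n$, $\phi_i(q_i)=R_iq_i$ and $s_i(x)=x_i$.

Let $\mathbb O_w=\{(q,x)\in\mathbb R^m_+\times\mathbb X:\mathcal F(q,x)=w\}$ be the set of stationary points. We call $w>0$ *feasible* if $\mathbb O_w\neq\emptyset$, and we write $c^*(w)=\inf_{(q,x)\in\mathbb O_w}c(q)$.

### B. Agent Strategy Revision Model

The agents revise at rate $\lambda>0$. As in [1], they use the Kullback–Leibler divergence regularized learning (KLD-RL) protocol [11], with noise level $\eta>0$ and reference state $\theta\in\mathbb X$, $\theta>0$. Under payoffs $p=P(q)$, this gives

$$\dot x=\lambda\big(\sigma(q)-x\big),\qquad \sigma_j(q)=\frac{\theta_je^{P_j(q)/\eta}}{\sum_l\theta_le^{P_l(q)/\eta}}. \tag{2}$$

A *mechanism* is a map $P:(0,\infty)^m\to[-\infty,\infty)^n$ whose *response* $\sigma$ is well defined and continuous. The payoff $-\infty$ closes a strategy. We allow it because the optimum in Example 2 may leave strategies unused.

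For $w>0$, solutions of (1)–(2) exist from every $q(0)>0$ and $x(0)\in\mathbb X$. Since $\dot q_i\le w_i$, and $\dot q_i>0$ near $q_i=0$, they extend to all $t\ge0$ with each $q_i$ bounded away from zero. We do not assume that solutions are unique.

A mechanism is *universal* if, for every feasible $w$, every solution satisfies

$$\limsup_{t\to\infty}c(q(t))\le c^*(w). \tag{3}$$

The same $P$, $\theta$, $\eta$ and $\lambda$ must serve all $w$.

**Problem 1.** Decide whether a universal mechanism exists, and find all such mechanisms.

## III. Payoff Mechanism Design

Define the *weights*

$$h_i(q_i)=\frac{c_i'(q_i)\,\phi_i(q_i)}{\phi_i'(q_i)},\qquad q_i>0. \tag{4}$$

Assumption 1 gives $h_i>0$ and $h_i'\ge c_i'>0$, and hence $h_i(q_i)\to\infty$ as $q_i\to\infty$. The proportionally fair states for these weights form the set

$$\Sigma(q)=\operatorname*{arg\,max}_{x\in\mathbb X}\ \sum_{i=1}^m h_i(q_i)\log s_i(x). \tag{5}$$

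We write $\Phi(h)$ for the maximum value, regarded as a function of the weight vector $h>0$. Part 1 of the next lemma collects standard facts about proportional fairness; compare [8] and [9, Lemma 2].

**Lemma 1.**

1. *For $q>0$, the set $\Sigma(q)$ is nonempty and $s$ takes a single value $S(q)>0$ on it. The map $S$ is continuous, and $\Phi$ is convex and $C^1$ with $\nabla\Phi(h(q))=\log S(q)$. A state $x$ lies in $\Sigma(q)$ if and only if $s(x)>0$ and*
$$\sum_i h_i(q_i)\Big(\frac{s_i(z)}{s_i(x)}-1\Big)\le0\qquad\text{for all }z\in\mathbb X. \tag{6}$$
2. *For feasible $w$, the cost attains its minimum on $\mathbb O_w$, and all minimizers share one vector $q=q^*(w)$. A point $(q,x)\in\mathbb O_w$ is a minimizer if and only if $x\in\Sigma(q)$.*

**Lemma 2.** *For feasible $w$, a solution satisfies (3) if and only if $q(t)\to q^*(w)$.*

The optimality test $x\in\Sigma(q)$ does not involve $w$. Moreover, since $\Sigma(q)$ is never empty, *every* $q>0$ is optimal for some growth rate. A mechanism that does not know $w$ must therefore always act as if the current $q$ were optimal.

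**Theorem 1.** *Under Assumption 1, the response of every universal mechanism satisfies*

$$\sigma(q)\in\Sigma(q)\qquad\text{for all }q>0. \tag{7}$$

*Conversely, if (7) holds, then for every feasible $w$ the closed loop (1)–(2) has exactly one equilibrium, and its cost is $c^*(w)$.*

Any continuous selection $\sigma$ of $\Sigma$ is the response of

$$P_j(q)=\eta\log\big(\sigma_j(q)/\theta_j\big). \tag{8}$$

The response determines $P$ up to a term common to all strategies. In particular, when $\Sigma$ is single-valued there is only one candidate, and no gain is left to tune for stability. The next theorem shows that the candidate works when revision is fast enough.

**Theorem 2.** *Under Assumption 1, suppose that*

$$\lambda>\kappa:=\max_i\ \sup_{q_i>0}\ \bar s_i\,\phi_i(q_i)\,\frac{h_i'(q_i)}{h_i(q_i)}. \tag{9}$$

*Then a mechanism is universal if and only if it satisfies (7). In that case, for every feasible $w$ and every solution, $q(t)\to q^*(w)$ exponentially and $x(t)\to\sigma(q^*(w))$. The constants in the exponential bound may depend on $w$ and on the solution.*

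The constant $\kappa$ bounds the relative rate at which service can reduce a weight. Condition (9) asks the agents to revise faster than this. It holds uniformly in $w$, however close $w$ is to the capacity of the population. Some condition of this kind is needed.

**Theorem 3.** *Consider Example 2 with six tasks and six strategies, indexed modulo 6, and*

$$\mathcal F_i(q_i,x)=R\tanh(\alpha q_i/2)\,(x_i+x_{i+2}),\qquad c(q)=\sum_i q_i^2. \tag{10}$$

*A universal mechanism exists if $R\alpha/\lambda<2/3$. There is a constant $K$ such that none exists if $R\alpha/\lambda>K$, for any $\theta$ and $\eta$. In the latter case, the only response satisfying (7) has a periodic solution with nonconstant $q$ for some feasible $w$.*

We finally examine the roles of noise and nonlinearity. Define the *loss* of a payoff map as the supremum of $c(q)/c^*(w)$ over all feasible $w$ and all closed-loop equilibria $(q,x)$. The loss is infinite if some feasible $w$ has no equilibrium.

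A revision model is *Nash stationary* if $x$ is at rest exactly when every strategy in use has maximal payoff. The Smith dynamics used in [4] are an example.

**Proposition 1.** *Under Assumption 1, let $m=n\ge2$, $s_i(x)=x_i$ and $c(q)=\sum_iq_i^2$.*

1. *Under KLD-RL, the mechanism $P_i(q)=\eta\log(h_i(q_i)/\theta_i)$ has loss $1$.*
2. *Under KLD-RL, every linear mechanism $P(q)=Gq$ has loss at least $m^2$.*
3. *Under any Nash stationary model, every map $P:(0,\infty)^m\to\mathbb R^m$ has loss at least $m$, and $P(q)=q$ has loss exactly $m$.*

The reason for part 3 is that exact maximizers are indifferent among the tasks at equilibrium. The payoffs then cannot specify how many agents each task should receive. Under KLD-RL they specify exactly this.

## IV. Examples

### A. Computation of $P$

To evaluate the mechanism, solve the concave program (5) and apply (8). If $\Sigma$ is single-valued, it is continuous because its graph is closed.

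If $s(x)=Ax$ is linear, then $\Sigma(q)=\{x\in\mathbb X:Ax=S(q)\}$. Nonempty polyhedra with a fixed constraint matrix are Lipschitz in the right-hand side, in the Hausdorff distance [12]. The point of $\Sigma(q)$ with least Euclidean norm is therefore a continuous selection.

### B. Results for Examples 1 and 2

With the quadratic cost, $h_i(q_i)=2q_i\sinh(\alpha_iq_i)/\alpha_i$. Writing $a=\alpha_iq_i$, we obtain

$$\phi_i\,\frac{h_i'}{h_i}=R_i\alpha_i\tanh(a/2)\Big(\frac1a+\coth a\Big)\le\frac32R_i\alpha_i. \tag{11}$$

In Example 1, the solution of (5) is $x_i\propto\beta_ih_i(q_i)$, which is realized by

$$P_i(q)=\eta\log\frac{\beta_i\,q_i\sinh(\alpha_iq_i)}{\alpha_i\theta_i}.$$

Each task can post this payoff from its own remaining jobs. The formula uses neither $w$ nor the constants $R_i$.

The simulations of Examples 1 and 2 in [1] have $R_i=3.5$, $\alpha_i=0.05$, $\beta_i=1$ and $\lambda=1$. There $s$ is linear, $\bar s_i=1$, and $\kappa\le0.2625<\lambda$. In each of these games, one mechanism therefore minimizes the quadratic cost for all feasible growth rates.

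### C. Results for Example 3

Condition (9) is not necessary in every game.

**Proposition 2.** *In Example 3 with $c(q)=\sum_iq_i^d$ and $d\ge1$, the mechanism $P_i(q)=\eta\log(q_i^d/\theta_i)$ is universal for every $\lambda>0$.*

In particular, take uniform $\theta$ and the fixed payoffs $p_i=\log q_i$ in this example. A population with noise level $\eta\le1$ then minimizes the $\ell_{1/\eta}$ norm of $q$, for every $w$.

## V. Conclusions

Under Assumption 1, optimality for all growth rates forces a memoryless mechanism to target a proportionally fair allocation. This target succeeds under fast revision, and it can fail under slow revision, in which case no mechanism in the class succeeds. We have not determined the exact critical revision rate, nor whether the periodic solution in Theorem 3 is attracting. The negative results do not cover mechanisms that have memory or that also read $x$.

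## Appendix

We omit the arguments of $h_i$, $\phi_i$, $s_i$ and $S_i$ when they are clear. A star denotes evaluation at a fixed minimizer $(q^*,x^*)\in\mathbb O_w$, so that $w_i=\phi_i^*s_i^*$.

### A. Proof of Lemma 1

*Part 1.* Choose a maximizer of each $s_i$ and average them. By concavity, the resulting state has $s>0$. The objective in (5) is jointly continuous in $(h,x)$ with values in $[-\infty,\infty)$. Its maximum is therefore finite and attained, and limits of maximizers are maximizers.

If two maximizers had different service vectors, their midpoint would be strictly better, since $s$ is concave and $\log$ is strictly concave. So the optimal service is unique, positive and continuous in $h$. The function $\Phi$ is a supremum of linear functions, and the logarithm of the optimal service is a continuous subgradient of it. Hence $\Phi$ is convex and $C^1$ with this gradient.

For $x,z\in\mathbb X$ and $t\in[0,1]$, put

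$$x^t=(1-t)x+tz,\qquad s^t=(1-t)s(x)+t\,s(z)\le s(x^t).$$

If $x\in\Sigma(q)$, then $\sum_ih_i\log s_i^t$ is maximal at $t=0$, and its derivative there gives (6). Conversely, (6) and $\log a\le a-1$ imply $x\in\Sigma(q)$.

*Part 2.* The set $\mathbb O_w$ is closed and $c$ is continuous and coercive, so the minimum is attained. Every point of $\mathbb O_w$ has $q>0$ and $s(x)>0$.

Define $C_i$ on an open interval by $C_i(\log\phi_i(q_i))=c_i(q_i)$. Its derivative at $\log\phi_i(q_i)$ is $h_i(q_i)$, so $C_i$ is increasing and strictly convex. For $(q,x),(\tilde q,\tilde x)\in\mathbb O_w$, it follows that

$$c(\tilde q)-c(q)\ge\sum_ih_i(q_i)\log\frac{\phi_i(\tilde q_i)}{\phi_i(q_i)}=\sum_ih_i(q_i)\log\frac{s_i(x)}{s_i(\tilde x)},$$

with strict inequality unless $\tilde q=q$. If $x\in\Sigma(q)$, the right side is nonnegative. Then $(q,x)$ is a minimizer, and every minimizer has the same $q$.

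Conversely, let $(q,x)$ be a minimizer and let $z\in\mathbb X$. For small $t\ge0$, the number $w_i/s_i^t$ lies in the range of $\phi_i$, and so does $w_i/s_i(x^t)\le w_i/s_i^t$. Thus $(q^t,x^t)\in\mathbb O_w$ for some $q^t$, and

$$c(q)\le c(q^t)\le\sum_iC_i(\log w_i-\log s_i^t),$$

with equality at $t=0$. Differentiating the last expression at $t=0$ gives (6). ∎

### B. Proof of Lemma 2

Convergence to $q^*$ clearly implies (3). For the converse, define

$$\rho(q)=c(q)-c^*(w)+\sum_ih_i^*\Big(\frac{\phi_i^*}{\phi_i(q_i)}-1\Big),\qquad Y(q)=\sum_i\frac{h_i^*}{s_i^*}\int_{q_i^*}^{q_i}\frac{du}{\phi_i(u)}.$$

We have $\rho(q^*)=0$ and $\partial_i\rho=\phi_i'\,(h_i\phi_i-h_i^*\phi_i^*)/\phi_i^2$. Since $h_i\phi_i$ is strictly increasing, $\rho(q)>0$ for $q\ne q^*$. By (6) at $(q^*,x^*)$,

$$\frac{d}{dt}Y(q)=\sum_ih_i^*\Big(\frac{\phi_i^*}{\phi_i}-\frac{s_i}{s_i^*}\Big)\ge\rho(q)-\big(c(q)-c^*(w)\big).$$

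Assume (3). Then $q(t)$ stays in a compact subset of $(0,\infty)^m$ and is Lipschitz in $t$. For any $t_k\to\infty$, a subsequence of $q(t_k+\cdot)$ converges locally uniformly to a Lipschitz function $\tilde q$ on $\mathbb R$. By (3), it satisfies

$$Y(\tilde q(b))-Y(\tilde q(a))\ge\int_a^b\rho(\tilde q(t))\,dt\qquad\text{for all }a<b.$$

The left side is bounded, so the uniformly continuous function $\rho(\tilde q)$ is integrable. Hence $\tilde q(t)\to q^*$ as $t\to\pm\infty$. Letting $a\to-\infty$ and $b\to\infty$ gives $\int\rho(\tilde q)\le0$, so $\tilde q\equiv q^*$. Therefore $q(t)\to q^*$. ∎

### C. Proof of Theorem 1

Fix $\bar q>0$, choose $\bar x\in\Sigma(\bar q)$, and set $w=\mathcal F(\bar q,\bar x)$. By Lemma 1, $w$ is feasible and $q^*(w)=\bar q$.

Under a universal mechanism, Lemma 2 gives $q(t)\to\bar q$. Then (2) gives $x(t)\to\sigma(\bar q)$, so $\dot q(t)\to w-\mathcal F(\bar q,\sigma(\bar q))$. This limit is zero because $q$ is bounded. Hence $(\bar q,\sigma(\bar q))$ is a minimizer in $\mathbb O_w$, and Lemma 1 gives $\sigma(\bar q)\in\Sigma(\bar q)$.

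Now assume (7), and let $w$ be feasible. Then $s(\sigma(q^*))=S(q^*)=s^*$, so $(q^*,\sigma(q^*))$ is an equilibrium. Any equilibrium $(q,\sigma(q))$ lies in $\mathbb O_w$ and is a minimizer by Lemma 1, so $q=q^*$. ∎

### D. Proof of Theorem 2

Necessity is Theorem 1. Assume (7), and fix a feasible $w$ and a solution.

*Step 1: preliminary bounds.* Choose $\nu\in(\kappa,\lambda)$ and put $\delta=\kappa/\nu\in(0,1)$. Whenever $\bar s_i\phi_i(q_i)\le\delta w_i$, we have $\dot q_i\ge(1-\delta)w_i$. These values of $q_i$ form a bounded interval, because $\bar s_i\phi_i^*\ge w_i$. So there is $t_0>0$ such that

$$\bar s_i\,\phi_i(q_i(t))\ge\delta w_i\qquad\text{for all }i\text{ and all }t\ge t_0. \tag{12}$$

Variation of constants in (2) and Jensen's inequality give, for $t>t'\ge0$,

$$s_i(x(t))\ge e^{-\lambda(t-t')}s_i(x(t'))+\int_{t'}^t\lambda e^{-\lambda(t-u)}S_i(q(u))\,du. \tag{13}$$

Let $D_+$ and $D^+$ denote the lower and upper right Dini derivatives in time. By (13), at every $t>0$ we have $s_i>0$ and $D_+s_i\ge\lambda(S_i-s_i)$.

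For $t\ge t_0$, put

$$a_i=\log\frac{\phi_is_i}{w_i},\qquad b_i=\log\frac{S_i}{s_i}.$$

By the mean value theorem, $\dot q_i=-\ell_ia_i$ for some $\ell_i$ between $w_i$ and $\phi_is_i$. By (12), $\ell_i\le\bar s_i\phi_i/\delta$. With $k_i=h_i'\ell_i$, the definition of $\kappa$ gives

$$\dot h_i=-k_ia_i,\qquad 0<k_i\le\nu h_i. \tag{14}$$

*Step 2: the Lyapunov function.* Let $V=W+\Gamma$, where

$$W(q)=\Phi(h(q))+\sum_ih_i\log\frac{\phi_i}{w_i}-c(q)+c^*(w),$$

$$\Gamma(q,x)=\Phi(h(q))-\sum_ih_i\log s_i=\sum_ih_ib_i\ \ge0.$$

The function $W$ adapts Massoulié's Lyapunov function for instantaneous proportional fairness [9]. The function $\Gamma$ is an optimality gap of the kind used for perturbed best response dynamics [13].

Since $h_i\phi_i'/\phi_i=c_i'$, Lemma 1 gives

$$\frac{\partial W}{\partial q_i}=h_i'\log\frac{\phi_iS_i}{w_i}=h_i'\,(a_i+b_i). \tag{15}$$

Also $W(q^*)=0$, and the bound $\Phi(h)\ge\sum_ih_i\log s_i^*$ gives

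$$W(q)\ge\sum_i\int_{q_i^*}^{q_i}h_i'(u)\log\frac{\phi_i(u)}{\phi_i^*}\,du. \tag{16}$$

Each integral is nonnegative. It tends to infinity with $q_i$, because $h_i$ does.

*Step 3: dissipation.* Put $E=\sum_ih_i(e^{b_i}-1)$, so that $E\ge\Gamma$. Applying (6) at the maximizer $\sigma(q)$ with $z=x$ gives $\sum_ih_i(e^{-b_i}-1)\le0$. Hence

$$E\ge\sum_ih_i\big(e^{b_i}+e^{-b_i}-2\big)\ge\sum_ih_ib_i^2. \tag{17}$$

By (15), $\dot W=\sum_i\dot h_i(a_i+b_i)$. By the bound on $D_+s_i$, we have $D^+\Gamma\le\sum_i\dot h_ib_i-\lambda E$. Using (14) and (17), we obtain for $t\ge t_0$

$$\begin{aligned}D^+V&\le-\sum_ik_ia_i(a_i+2b_i)-\lambda E\\&=-\sum_ik_i(a_i+b_i)^2+\sum_ik_ib_i^2-\lambda E\\&\le-\sum_ik_i(a_i+b_i)^2-(\lambda-\nu)\Gamma.\end{aligned}\tag{18}$$

*Step 4: convergence.* The function $V$ is continuous in $t$, so it is nonincreasing for $t\ge t_0$. By (12) and (16), $q(t)$ then stays in a compact box $\mathbb B\subset(0,\infty)^m$, which we choose to contain $q^*$. By (13), each $s_i(x(t))$ is bounded below by a positive constant for $t\ge t_0$. Hence $k_i\ge\underline k$ for some $\underline k>0$.

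Regard $W$ as a function of $h$ on the box $h(\mathbb B)$. It is the sum of the convex function $\Phi$ and a separable function whose second derivatives satisfy $\phi_i'/(\phi_ih_i')\ge\mu$ for some $\mu>0$. It is therefore $\mu$-strongly convex, with minimum $0$ at $h^*$ and gradient $a+b$. It follows that

$$\frac\mu2\|h-h^*\|_2^2\le W\le\frac1{2\mu}\|a+b\|_2^2.$$

Now (18) gives $D^+V\le-\min\{2\mu\underline k,\lambda-\nu\}\,V$. Thus $h\to h^*$ exponentially. Since each $h_i'$ has a positive lower bound on $\mathbb B$, also $q\to q^*$ exponentially. Finally, (2) gives $x\to\sigma(q^*)$. ∎

### E. Proof of Theorem 3

In (10), $2x_i=s_i-s_{i+2}+s_{i+4}$. The service therefore determines the state, and $\Sigma(q)=\{\sigma(q)\}$ is single-valued. The map $\sigma$ is continuous and commutes with cyclic shifts of the indices. Since $\bar s_i=1$, existence for $R\alpha/\lambda<2/3$ follows from (8), (11) and Theorem 2.

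For nonexistence, Theorem 1 and Lemma 2 show that it suffices to construct the periodic solution. Replacing $t$ by $\lambda t$ and $q$ by $\lambda q/R$, we may take $R=\lambda=1$, with $R\alpha/\lambda$ as the new $\alpha$.

We look for a wave in which the six strategies take turns. We first build its limit as $\alpha\to\infty$ by computing the response to a square wave, as in Tsypkin's method for relay systems [14]. A fixed point argument then gives a wave for finite $\alpha$.

*Step 1: a bound on the response.* Let $x=\sigma(q)$ and $H=\sum_ih_i$. In (6), let $z$ put all mass on strategy $0$. This gives $x_0+x_2=s_0\ge h_0/H$.

Next, obtain $z$ from $x$ by moving the mass $x_2$ to strategy $0$. This lowers $s_2$ by $x_2$, raises $s_4$ by $x_2$, and changes no other service. So (6) gives $h_4x_2/s_4\le h_2x_2/s_2\le h_2$. Since $s_4\le1$, we conclude that

$$\sigma_0(q)\ge\frac{h_0}{H}-\frac{h_2}{h_4}. \tag{19}$$

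All tasks share one weight function, whose logarithmic derivative is at least $\alpha$. Hence

$$h_j/h_i\le e^{-\alpha(q_i-q_j)}\qquad\text{whenever }q_i\ge q_j. \tag{20}$$

*Step 2: the limiting wave.* Let $U$ be the 6-periodic extension of the indicator of $[0,1]\cup[2,3]$ on $[0,6)$. For $\tau>0$, let $v=v_\tau$ be the 6-periodic solution of $v'=\tau(U-v)$. It has mean $1/3$ and satisfies $0<v<1$. Define the 6-periodic $C^1$ function

$$y_\tau(t)=\tau\int_0^t\Big(\frac13-v\Big)=v(t)-v(0)+\tau\Big(\frac t3-\int_0^tU\Big).$$

It is strictly concave on $[0,1]$ and $[2,3]$, and strictly convex on $[1,2]$ and $[3,6]$.

Put $r=e^{-\tau}$ and $Z=1+r+\dots+r^5$. Solving for $v$ on each unit interval gives

$$Z\cdot\big(v(0),\dots,v(5)\big)=\big(r^3+r^5,\ 1+r^4,\ r+r^5,\ 1+r^2,\ r+r^3,\ r^2+r^4\big).$$

In particular,

$$y_\tau(1)=\frac{1-r^3+r^4-r^5}{Z}-\frac{2\tau}3.$$

At $r=0.55$ the first term exceeds $0.404$, while $2\tau/3<0.399$. At $r=0.5$ the first term is $29/63<0.461$, while $2\tau/3>0.462$. The expression is analytic in $\tau$. It therefore has an isolated zero $\tau_0$, with $r\in(0.5,0.55)$, at which it changes from positive to negative as $\tau$ increases.

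Write $\bar y=y_{\tau_0}$. Eliminating $\tau_0$ by means of $\bar y(1)=0$ gives

$$\begin{aligned}\bar y(2)&=\frac{2r-1-r^3-r^4+r^5}{2Z},\\ \bar y(3)-\bar y(2)&=-\frac{r(1-r)(1-r^2)}{Z}<0,\\ \bar y(5)-\bar y(3)&=-\frac{r^3(1-r)^2}{Z}<0.\end{aligned}\tag{21}$$

We claim that

$$\bar y>0\text{ on }(0,1),\qquad \bar y'(0)>0>\bar y'(1),\qquad \bar y<0\text{ on }(1,6), \tag{22}$$

$$\min_{[2,3]}\bar y>\max_{[4,5]}\bar y. \tag{23}$$

The first two statements in (22) follow from strict concavity and $\bar y(0)=\bar y(1)=0$.

For the third, the numerator of $\bar y(2)$ is at most $0.1-r^3\le-1/40$, and $Z<2.4$. So $\bar y(2)<-1/192$. Also $v(2)\ge1/4$, because $3(r+r^5)>1.59>1+r^2+r^3+r^4$. On $[2,3]$ the function $v$ increases and $d\bar y/dv=(1/3-v)/(1-v)$. On this interval $\bar y$ therefore exceeds $\bar y(2)$ by at most

$$\int_{1/4}^{1/3}\frac32\Big(\frac13-v\Big)dv=\frac1{192}.$$

Thus $\bar y<0$ on $[2,3]$. Convexity on $[1,2]$ and $[3,6]$ completes the proof of (22).

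By (21) and concavity, the minimum in (23) is $\bar y(3)$. By (21) and convexity, $\bar y<\bar y(3)$ on $(3,5]$. This proves (23).

*Step 3: a domain for the fixed point.* Let $\mathbb Y$ be the closed convex set of 6-periodic $C^1$ functions $y$ with $y(0)=y(1)=0$ and $\|y-\bar y\|_{C^1}\le\epsilon$. By (22), the only zeros of $\bar y$ modulo 6 are $0$ and $1$, and both are simple. Using also (23), we can fix $\epsilon,\gamma>0$ such that every $y\in\mathbb Y$ satisfies

$$|y-\bar y|\le|\bar y|/2\ \text{ on }\mathbb R,\qquad y(t+2)-y(t+4)\ge\gamma\ \text{ for }t\in[0,1]. \tag{24}$$

Fix $L$ with $L+y\ge1$ for all $y\in\mathbb Y$. Fix a smooth 6-periodic function $\chi$ with $\chi(0)=0$ and $\chi(1)=1$. The map $\tau\mapsto y_\tau$ is continuous in $C^1$. We can therefore choose an interval $I=[\tau_-,\tau_+]\subset(0,\infty)$ around $\tau_0$ such that

$$y_{\tau_-}(1)>0>y_{\tau_+}(1),\qquad \|y_\tau-y_\tau(1)\chi-\bar y\|_{C^1}\le\epsilon/2\ \text{ for }\tau\in I. \tag{25}$$

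None of these choices depends on $\alpha$.

*Step 4: the fixed point.* Given $(y,\tau)\in\mathbb Y\times I$, put

$$Q_i(t)=L+y(t-i),\qquad u(t)=\sigma_0(Q(t)).$$

By cyclic symmetry, $\sigma_j(Q(t))=u(t-j)$. These six functions sum to one, so $\int_0^6u=1$. Let $\xi$ be the 6-periodic solution of $\xi'=\tau(u-\xi)$, and define

$$f(t)=\tanh\big(\alpha Q_0(t)/2\big)\big(\xi(t)+\xi(t-2)\big),\qquad \omega=\frac16\int_0^6f,\qquad \zeta(t)=\tau\int_0^t(\omega-f).$$

For $t\in(0,1)$, (22) and (24) give $Q_0-Q_i\ge\bar y(t)/2$ for $i\ne0$, and $Q_4-Q_2\ge\gamma$. By (19) and (20),

$$0\le1-u(t)\le5e^{-\alpha\bar y(t)/2}+e^{-\alpha\gamma}\qquad\text{for }0<t<1.$$

Let $\alpha\to\infty$. All the following limits are uniform over $\mathbb Y\times I$. Since $u\ge0$ and $\int_0^6u=1$, the last bound shows that $u$ tends to the indicator of $[0,1]$ in $L^1(0,6)$. The function $\xi$ is the periodic convolution of $u$ with the bounded kernel $\tau e^{-\tau t}/(1-e^{-6\tau})$, $0\le t<6$. Since also $Q_0\ge1$, we get $f\to v_\tau$ uniformly, and hence $\zeta\to y_\tau$ in $C^1$.

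Let $\Pi$ be the projection of $\mathbb R$ onto $I$, and define

$$T(y,\tau)=\big(\zeta-\zeta(1)\chi,\ \Pi(\tau+\zeta(1))\big).$$

By (25), there is $K$ such that for every $\alpha>K$ the map $T$ sends $\mathbb Y\times I$ into itself, with $\zeta(1)>0$ when $\tau=\tau_-$ and $\zeta(1)<0$ when $\tau=\tau_+$.

Fix such an $\alpha$. The map $T$ is continuous. The derivatives $f'$ are uniformly bounded, so the functions $\zeta$ are bounded in $C^2$, and the image of $T$ is relatively compact. Schauder's theorem states that a continuous self-map of a nonempty closed convex subset of a Banach space has a fixed point if its image is relatively compact. Let $(y,\tau)$ be such a point.

If $\zeta(1)>0$, then $\tau=\Pi(\tau+\zeta(1))$ forces $\tau=\tau_+$, where $\zeta(1)<0$. This is a contradiction, and $\zeta(1)<0$ is excluded in the same way. Hence $\zeta(1)=0$ and $\zeta=y$.

*Step 5: the periodic solution.* Put $q_i(t)=Q_i(t/\tau)$ and $x_j(t)=\xi(t/\tau-j)$. Then

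$$\dot q_i=\omega-\tanh(\alpha q_i/2)(x_i+x_{i+2}),\qquad \dot x=\sigma(q)-x.$$

Being periodic, $x(t)$ is a weighted average of past values of $\sigma(q)$, so it lies in $\mathbb X$. The mean of $\xi$ is $1/6$, so $0<\omega<1/3$. The uniform state gives service $1/3$ to every task, so $w=(\omega,\dots,\omega)$ is feasible. The solution has period $6\tau$, and $q$ is nonconstant by (22) and (24). ∎

### F. Proof of Proposition 1

Part 1 follows from Theorem 1, since here $\Sigma(q)$ is the single state $x_i=h_i/\sum_lh_l$.

For the lower bounds, given an index $k$ and a small $\epsilon>0$, let $z\in\mathbb X$ have $z_i=\epsilon$ for all $i\ne k$. We use $c^*(w)\le c(\tilde q)$, where $\tilde q$ solves $\phi_i(\tilde q_i)=w_i/z_i$. In both cases below, this solution exists for small $\epsilon$.

*Part 2.* For a linear mechanism, $\sigma$ is positive and continuous on all of $\mathbb R^m_+$, and $\sigma(0)=\theta$. Choose $k$ with $\theta_k\le1/m$, and let $e_k$ be the $k$-th unit vector. Take $\bar q_k=a>0$ and $\bar q_i=\epsilon^2$ for $i\ne k$. Then $(\bar q,\sigma(\bar q))$ is an equilibrium for $w=\mathcal F(\bar q,\sigma(\bar q))$.

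As $\epsilon\to0$, we have $w_i=O(\epsilon^2)$ and $\tilde q_i\to0$ for $i\ne k$. By concavity of $\phi_k$,

$$\phi_k(\tilde q_k)\to\sigma_k(ae_k)\,\phi_k(a)\le\phi_k\big(a\,\sigma_k(ae_k)\big).$$

The loss is therefore at least $\sigma_k(ae_k)^{-2}$. As $a\to0$, this tends to $\theta_k^{-2}\ge m^2$.

*Part 3.* If the loss is finite, there is an equilibrium $(\bar q,\bar x)$ for some $w>0$. Then $\bar x>0$, so all entries of $P(\bar q)$ are equal. Hence, for *every* $x>0$ in $\mathbb X$, the point $(\bar q,x)$ is an equilibrium for $w=\mathcal F(\bar q,x)$.

Choose $k$ with the smallest $\bar q_k$, and take $x_i=\epsilon^2$ for $i\ne k$. As $\epsilon\to0$, we have $\tilde q_k\to\bar q_k$ and $\tilde q_i\to0$ for $i\ne k$. The loss is therefore at least $\sum_i\bar q_i^2/\bar q_k^2\ge m$.

Now let $P(q)=q$ and let $w$ be feasible. An equilibrium has $\bar q_i=\ell$ for all $i$, where $\sum_iw_i/\phi_i(\ell)=1$. This sum is continuous and strictly decreasing in $\ell$, and it tends to infinity as $\ell\to0$. By feasibility it is at most one for large $\ell$. So exactly one equilibrium $(\bar q,\bar x)$ exists.

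Any $(q,x)\in\mathbb O_w$ has $x_i\le\bar x_i$ for some $i$, and then $q_i\ge\ell$. Thus $c^*(w)\ge\ell^2=c(\bar q)/m$. ∎

### G. Proof of Proposition 2

Here $h_i=d\,q_i^d$, so the response $\sigma_i=q_i^d/\sum_lq_l^d$ satisfies (7). Put $y=\log q$, so that $\dot y_i=w_ie^{-y_i}-R_ix_i$. Differentiating and eliminating $x$ gives

$$\ddot y_i+(\lambda+w_ie^{-y_i})\,\dot y_i+\lambda R_i\,\partial_i\Psi(y)=0,\qquad \Psi(y)=\frac1d\log\sum_le^{d\,y_l}+\sum_l\frac{w_l}{R_l}e^{-y_l}.$$

The function $\Psi$ is coercive. The energy $\sum_i\dot y_i^2/(2R_i)+\lambda\Psi(y)$ has derivative $-\sum_i(\lambda+w_ie^{-y_i})\dot y_i^2/R_i$. By LaSalle's invariance principle, every solution approaches the set of equilibria. By Theorem 1, this set is a single point of minimum cost. ∎
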